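# Elastic job scheduling with arbitrary utility functions and first-come-first-served feedback

Claude

*Autonomous unpublished manuscript*

**Keywords:** Queueing networks, Job scheduling, Online learning, Delayed feedback

## Abstract

A network of first-come-first-served (FCFS) servers processes elastic jobs of $K$ classes. A scheduler chooses the size and route of each job, and sees one noisy value of the job's concave utility when the job completes. Fu and Modiano obtained regret $\tilde O(\sqrt T)$ when all jobs of a class share one utility function and sampling jobs may skip the queue. We let every job have its own utility function, fixed arbitrarily in advance, and we allow no overtaking. Long queues then slow down learning, short queues waste capacity, and balancing the two with known methods gives regret $T^{2/3}$. We prove that regret $\tilde O(K^{5/4}\sqrt T)$ is nevertheless achievable, with unknown arrival and service rates, in every bipartite network and every feedforward network of bounded depth. The policy drains the queues around a randomly shifted Cantor set of times and amplifies the fresh feedback that this releases. On average, its decisions are those of a learner with almost no delay. In contrast, if the utility functions may react to the queue lengths, the optimal regret is $\tilde\Theta(T^{2/3})$.

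## 1. Introduction

An elastic job has no fixed size. The scheduler decides how much service it receives, and its utility grows with that amount at a diminishing rate. Training a machine learning model is the standard example. The size is the number of iterations, and the utility is the quality of the model, which is measured when training ends.

Fu and Modiano [1] formulated the problem of scheduling such jobs on parallel servers with unknown utility functions, and proved a regret bound of $\tilde O(\sqrt T)$ over $T$ slots. (The notation $\tilde O$ hides logarithmic factors.) Their result rests on two features of their model. All jobs of a class have the same utility function, so an old observation is as useful as a new one. A few sampling jobs receive priority, so observations do not wait behind the backlog. In a companion paper [2] they drop priorities, obtain regret $\tilde O(T^{3/4})$ for fixed noiseless utilities, and ask whether queueing delay makes learning fundamentally harder.

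This question is sharpest when the first feature is dropped as well, as it must be if learning curves change from job to job. Observations then go stale, and the scheduler faces a conflict. Running a random server at load $1-1/D$ gives up utility of order $T/D$ and produces delays of order $D$. With arbitrary rewards, a fixed feedback delay $D$ forces regret of order $\sqrt{TD}$ [3]. The best compromise between these two costs is $T^{2/3}$.

In this paper we show that the compromise can be avoided, and we identify a setting in which it cannot. There are two main results.

**Utilities fixed in advance (Theorem 1).** Suppose each job has an arbitrary concave utility function, the servers are FCFS, and the rates are unknown. Our policy has regret
$$O\big(K^{5/4}\sqrt T\,\ln^5(KMT)\big)$$
in any feedforward network of bounded depth with $M$ servers. The lower bound is $\Omega(K\sqrt T)$, so the order in $T$ is optimal. The model of [1] is a special case. There, the theorem also removes the need for priority service and the high-degree dependence on $K$ inherited from [4].

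**Utilities that react to the queues (Theorem 2).** If a job's utility function may depend on the history before its arrival, the optimal regret is $\tilde\Theta(T^{2/3})$. The lower bound uses one server and linear noiseless utilities, a case in which immediate feedback would give $O(\sqrt T)$.

The policy combines three ideas.

1. It chooses the *distribution* of the delay. At any given time, the delay is at most $n$ with probability of order $n/D$, for all scales $n$ at once. The throughput lost is only a logarithmic factor more than for a steady delay $D$.
2. When a recent step of the learner happens to be available, the policy multiplies it by the inverse of that probability. The multipliers form a harmonic sum, so the resulting decision stays feasible.
3. Concave utilities penalize such randomization. We build a learner whose regret bound already pays for any perturbation within its exploration width.

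Section 2 defines the model. Section 3 bounds the delay and constructs its distribution, and Section 4 collects preliminaries. Section 5 presents and analyzes the policy. Section 6 contains the lower bounds. Related works are discussed in Section 7, and open problems in Section 8.

## 2. Model and problem formulation

### 2.1. System model

There are $K$ job classes, $M$ servers and $T\ge2$ time slots. Each server has a level in $\{1,\dots,\ell\}$, and we call $\ell$ the depth. A *route* is a nonempty sequence of servers with strictly increasing levels. Class $k$ has a known nonempty set $\mathcal R_k$ of routes. A bipartite network is the case $\ell=1$.

In slot $t$, a number $a_k(t)\in\{0,\dots,C\}$ of class-$k$ jobs arrive, and server $m$ offers $c_m(t)\in[0,C]$ units of service. Here $C\ge2$ is a known integer. The vector of all these quantities is i.i.d. across slots. The means $\lambda_k$ and $\mu_m$ are unknown and at least $1/C$. Realizations are observed after they occur.

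Each job is *dispatched* on arrival: it receives a size $x\in[0,1]$ and a route, and joins the first server of that route. It needs $x$ units of service at each server of the route. If it finishes at one server in slot $t$, it joins the next at the start of slot $t+1$. Servers are FCFS and never idle while they have work. A job of size $0$ completes at once.

The $i$-th class-$k$ job of slot $t$ has its own utility function $f_{k,t,i}$ on $[0,1]$. This function is concave, nondecreasing and $1$-Lipschitz, and it vanishes at $0$. The functions are otherwise arbitrary, and they are fixed before the system starts. When a job of size $x$ completes its route, we earn $f_{k,t,i}(x)$ and observe $f_{k,t,i}(x)+\epsilon_{k,t,i}$. The noise variables have mean zero, are bounded by $C$ in absolute value, and are independent of each other and of the arrivals and services.

### 2.2. Problem formulation

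An admissible policy knows $T$. Its decisions in slot $t$ use only the current arrivals, the observations of earlier slots, and its own randomness. Let $U(\pi,T)$ be the total utility of the jobs that policy $\pi$ completes by the end of slot $T$.

The capacity region $\Lambda=\Lambda(\lambda,\mu)$ consists of the vectors $x\in[0,1]^K$ for which there are probability distributions $\alpha_k$ on $\mathcal R_k$ with
$$\sum_k\ \sum_{r\in\mathcal R_k:\,m\in r}\lambda_k\alpha_{kr}x_k\le\mu_m\qquad\text{for all }m.$$
We call $\alpha$ a *routing certificate* for $x$. Using the variables $\alpha_{kr}x_k$ shows that $\Lambda$ is a polytope. It contains $0$ and has nonempty interior.

If all class-$k$ jobs of slot $t$ receive size $x$, their expected total utility is
$$F_{k,t}(x)=\sum_{i=1}^C\mathbb P\{a_k(t)\ge i\}\,f_{k,t,i}(x).$$
This function is concave, nondecreasing and $C$-Lipschitz.

**Definition 1** (*Regret*).
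$$R(\pi,T)=\max_{x\in\Lambda}\sum_{t=1}^T\sum_{k=1}^KF_{k,t}(x_k)-\mathbb E[U(\pi,T)].\tag{1}$$

**Remark.** After a change of units, the model of [1] is the case $\ell=1$, $f_{k,t,i}=f_k$. In that case the maximum in (1) bounds the expected utility of every dynamic policy [1, Theorem 1]. A bound on (1) therefore also bounds the regret defined in [1].

## 3. General upper bound on the feedback delay

Throughout, we set
$$\sigma=c_0\ln(KMT),\qquad\beta=\lceil5\cdot6^\ell\sigma\rceil,$$
where $c_0\ge2$ is a sufficiently large constant that depends only on $C$.

### 3.1. Delay under a varying load

A *profile* is a function $h:\mathbb Z\to[\beta,\infty)$ with $|h(t+1)^2-h(t)^2|\le1$ for all $t$. It defines a throttle and a lag,
$$\theta_t=\beta/h(t),\qquad d(t)=\lceil\beta h(t)\rceil.$$
We show that leaving a fraction $\theta_t/2$ of the capacity unused keeps the delay below $d(t)$.

Consider $N\le T$ consecutive slots, numbered from $1$. Let $A_m(t)$ be the total size of the jobs dispatched in slot $t$ whose route contains $m$. We need the following bounds for every server $m$ and every interval $\mathcal T\subseteq\{1,\dots,N\}$:
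$$\sum_{t\in\mathcal T}\frac{A_m(t)}{\mu_m}\le\sum_{t\in\mathcal T}\Big(1-\frac{\theta_t}2\Big)+\sigma\sqrt{|\mathcal T|},\qquad\sum_{t\in\mathcal T}\frac{c_m(t)}{\mu_m}\ge|\mathcal T|-\sigma\sqrt{|\mathcal T|}.\tag{2}$$

**Proposition 1.** *Suppose the network is empty before slot $1$ and (2) holds. Then for every $t\le N+1$, all jobs dispatched in slots $s\le t-d(t)$ complete before slot $t$.*

The proof, in Appendix A.1, is a busy-period argument applied level by level. The next lemma, proved in Appendix B.1, supplies (2).

**Lemma 1.** *Suppose that for all $m$ and $t$, conditionally on $h$ and the past,*
$$\mathbb E[A_m(t)]\le(1-\theta_t/2)\mu_m\quad\text{and}\quad\mathbb E[e^{A_m(t)}]\le e^{4C^3}.$$
*Then (2) holds with probability at least $1-T^{-3}$.*

### 3.2. The drain schedule

Let $H\ge\beta$ be a power of two, and let $D=\beta H$. Let $\mathcal C$ be the set of integers whose residue modulo $H^2$ has only the digits $0$ and $2$ in base $4$. Draw $V$ uniformly from $\{0,\dots,H^2-1\}$ and put
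$$\delta(t)=\operatorname{dist}(t+V,\mathcal C),\qquad h(t)=\max\Big\{\beta,\sqrt{1+\delta(t)}\Big\}.\tag{3}$$
This is a profile, and $\beta^2\le d(t)\le D$. The law of $h(t)$ does not depend on $t$, so we may write $p_n=\mathbb P\{d(t)\le n\}$.

**Lemma 2.** *For all integers $n$ with $\beta^2\le n\le D$, and for all $t$,*
$$p_n\ge\frac n{2D},\qquad\mathbb E[\theta_t]\le\frac{6\beta(1+\log_2H)}H.$$

**Proof.** Fix $0\le j\le\log_2H$ and cut $\mathbb Z$ into aligned blocks of length $4^j$. A fraction $2^j/H$ of these blocks meet $\mathcal C$. The event $\delta(t)<4^j$ occurs if the block of $t+V$ meets $\mathcal C$. It occurs only if that block or one of its two neighbors does. Hence
$$2^j/H\le\mathbb P\{\delta(t)<4^j\}\le3\cdot2^j/H.$$
For the first claim, choose $j$ with $2^j\le n/\beta<2^{j+1}$ and note that $\delta(t)<4^j$ implies $d(t)\le n$. For the second, take expectations in
$$\frac1{h(t)}\le\sum_{j=0}^{\log_2H}2^{1-j}\,\mathbb 1\{\delta(t)<4^j\}.\qquad\square$$

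## 4. Preliminaries

A convex $C^3$ function $\Psi$ is *self-concordant* if $|\Psi'''|\le2(\Psi'')^{3/2}$ along every line. Sums of such functions are self-concordant.

Suppose $\Psi$ is self-concordant on the interior of a convex body and tends to infinity at the boundary. Write $\|v\|_x^2=v^\top\nabla^2\Psi(x)v$, and let $\|\cdot\|_x^*$ be the dual norm. We call $\Psi$ a *$\nu$-barrier* if $\|\nabla\Psi(x)\|_x^*\le\sqrt\nu$ everywhere. Barrier parameters add under sums. We use three standard facts [5, Ch. 2], [6, Ch. 4] and one theorem from [7].

- **(S1)** If $\|y-x\|_x\le1/2$, then $y$ is in the domain and $\|v\|_x\le2\|v\|_y$ for all $v$.
- **(S2)** If $\|g\|_x^*\le1/2$, the equation $\nabla\Psi(y)=\nabla\Psi(x)+g$ has a unique solution, and $\|y-x\|_x\le2\|g\|_x^*$.
- **(S3)** If $\Psi$ is a $\nu$-barrier, $x$ is interior and $y$ is in the body, then $\Psi\big((1-\frac1T)y+\frac1Tx\big)\le\Psi(x)+\nu\ln T$.
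- **(S4)** Every convex body in $\mathbb R^K$ has a $K$-barrier.

We also need an elementary inequality. It says that curvature near $x$ is a cost only when we compete with a nearby point $u$. Against a distant $u$ it is a gain.

**Lemma 3.** *Let $F$ be concave on $[0,1]$, let $w>0$ and $[x-w,x+w]\subseteq[0,1]$, and put*
$$g=\frac{F(x+w)-F(x-w)}{2w},\qquad J=F(x)-\frac{F(x+w)+F(x-w)}2\ge0.\tag{4}$$
*Then for all $u\in[0,1]$ and all $y$ with $|y-x|\le w$,*
$$F(u)-F(y)\le g\,(u-y)+J\Big(3-\frac{|u-x|}w\Big).$$

**Proof.** The function $\tilde F(v)=F(v)-F(x)-g(v-x)$ is concave, with $\tilde F(x)=0$ and $\tilde F(x\pm w)=-J$. Thus $\tilde F\ge-J$ on $[x-w,x+w]$. If $|u-x|\ge w$, concavity gives $\tilde F(u)\le-J|u-x|/w$. Otherwise $\tilde F(u)\le-\tilde F(2x-u)\le J$. In both cases $\tilde F(u)\le J(2-|u-x|/w)$. Subtracting $\tilde F(y)$ gives the claim. $\square$

## 5. The scheduling policy

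We call our policy Drain-and-Extrapolate (DE). An optimization component maintains a learner, and a dispatching component turns the available part of the learner's trajectory into sizes and routes.

Let $H$ be the least power of two with $H\ge\beta+K^{-1/4}\sqrt T$, and set
$$D=\beta H,\qquad G=C(C+1),\qquad\rho=\frac1{16D(1+\ln D)},\qquad\eta=\frac\rho{24G\sqrt K}.$$

The policy restarts in epochs. Epoch $i\ge0$ consists of slots $2^i,\dots,\min\{2^{i+1}-1,T\}$, which we renumber $1,\dots,N$. Slots $1,\dots,N-D$ are *active*. In the other slots, all jobs receive size $0$.

At the start of an epoch with active slots, let $\bar\lambda_k$ and $\bar\mu_m$ be the empirical means over all earlier slots. Put $e_i=\sigma2^{-i/2}$. Let $\hat\Lambda$ be the capacity region for the arrival rates $\bar\lambda_k+e_i$ and the service rates $\max\{\bar\mu_m-e_i,1/C\}$.

The estimates are *accurate* if every empirical mean is within $e_i$ of the truth. By Hoeffding's inequality, this fails with probability at most $2(K+M)e^{-\sigma^2/C^2}\le T^{-3}$. When the estimates are accurate, the rates defining $\hat\Lambda$ lie in $[\lambda_k,(1+2Ce_i)\lambda_k]$ and $[(1-2Ce_i)\mu_m,\mu_m]$. Routing certificates for $\hat\Lambda$ are then valid for the true rates, and
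$$(1-4Ce_i)^+\Lambda\subseteq\hat\Lambda.\tag{5}$$

### 5.1. The optimization component

After processing slot $s$, the learner holds a point $z_s$ in the interior of $\hat\Lambda$ and a regularizer
$$\Psi_s(x)=\Phi(x)+\sum_k\psi_{k,s}(x_k),$$
where $\Phi$ is a $K$-barrier for $\hat\Lambda$. Initially $\psi_{k,0}(x)=-\ln x-\ln(1-x)$, and $z_0$ minimizes $\Psi_0$. For $s<0$ we set $(z_s,\Psi_s)=(z_0,\Psi_0)$.

Exploration in slot $t$ uses only the state at time $t-D$:

- The *anchor* is $\bar x_t=z_{t-D}$.
- The *width* $w_{k,t}$ is the largest power of $1/2$ that is at most $\psi_{k,t-D}''(\bar x_{k,t})^{-1/2}$. In particular, $\bar x_{k,t}\pm w_{k,t}\in[0,1]$.
- The *cell* $I_{k,t}$ is the pair $(b,w_{k,t})$, where $b$ is a multiple of $w_{k,t}$ nearest to $\bar x_{k,t}$.

Let $g_{k,t}$ and $J_{k,t}$ be the quantities (4) for $F_{k,t}$, $\bar x_{k,t}$ and $w_{k,t}$. They satisfy $0\le g_{k,t}\le C$ and $0\le J_{k,t}\le Cw_{k,t}$.

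For each cell $I=(b,w)$, fix a function $\phi_I$ with
$$\phi_I''(x)=\frac1{(x-b)^2+w^2/4}.$$
Differentiating shows that $\phi_I$ is self-concordant. Also $\int_{\mathbb R}\phi_I''=2\pi/w$.

Each active slot is a *probing slot* with probability $1/2$. In a probing slot, $\xi_t$ is drawn uniformly from $\{-1,0,1\}$, and every class-$k$ job receives size $\bar x_{k,t}+\xi_tw_{k,t}$. Let $Y_{k,t}$ be the sum of the values that these jobs eventually report, so $|Y_{k,t}|\le G$. Each class keeps one counter per cell, initially zero.

> **Algorithm 1. Processing slot $t$**
>
> 1. If $t$ is a probing slot, set $\hat g_{k,t}=3\xi_tY_{k,t}/w_{k,t}$ and $\hat J_{k,t}=(6-9\xi_t^2)Y_{k,t}$. Otherwise set both to $0$.
> 2. Define $z_t$ by $\nabla\Psi_{t-1}(z_t)=\nabla\Psi_{t-1}(z_{t-1})+\eta\hat g_t$.
> 3. For each $k$, add $\hat J_{k,t}$ to the class-$k$ counter of $I=I_{k,t}$. If this counter reaches $14/\eta$ for the first time and $w_{k,t}\ge1/T$, *retire* the cell by setting $\psi_{k,t}=\psi_{k,t-1}+\phi_I$. Otherwise set $\psi_{k,t}=\psi_{k,t-1}$.

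A cell $(b,w)$ retired by class $k$ at step $t$ is never its cell in a slot $t'\ge t+D$. Indeed, $\phi_I''(x)\ge2/w^2$ whenever $|x-b|\le w/2$, which forces a width smaller than $w$.

### 5.2. The dispatching component

Each epoch draws a fresh shift $V$ and uses the profile (3). In slot $t$, the policy relies on the states $z_s$ with $s\le t-d(t)$ and forms the extrapolated point
$$y_t=z_{t-D}+2\sum_{n=d(t)}^{D-1}\frac{z_{t-n}-z_{t-n-1}}{p_n}.\tag{6}$$
The factor $2$ compensates for the probing slots, which stay centered at the anchor.

> **Algorithm 2. The DE policy in an active slot $t$**
>
> 1. If a job from a slot $s\le t-d(t)$ is unfinished, give size $0$ to all jobs from now on.
> 2. Otherwise, run Algorithm 1 in order on the unprocessed slots up to $t-d(t)$, and toss a fair coin.
> 3. On heads, probe. Use the sizes $\bar x_t+\xi_tw_t$ and a routing certificate for $\bar x_t\in\hat\Lambda$.
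> 4. On tails, use the sizes $(1-\theta_t)y_t$ and a routing certificate for $y_t\in\hat\Lambda$.
> 5. Draw the route of each job independently from the chosen certificate.

The next lemma shows that these steps are well defined. Let $\|\cdot\|_s$ be the local norm of $\Psi_s$ at $z_s$. The proof is in Appendix B.2.

**Lemma 4.** *In every active slot $t$:*

*(a) $\eta\|\hat g_t\|_{t-1}^*\le\rho/2$ and $\|z_t-z_{t-1}\|_{t-1}\le\rho$;*

*(b) $y_t\in\hat\Lambda$, and for every $k$, both $y_{k,t}$ and $z_{k,t}$ are within $w_{k,t}$ of $\bar x_{k,t}$.*

### 5.3. Performance analysis

We first analyze an *ideal* policy. It skips line 1 of Algorithm 2, and is handed the observations needed in line 2 whether or not the jobs have completed. Section 5.3.2 shows that DE coincides with it with high probability. Constants in $O(\cdot)$ depend only on $C$ and $\ell$.

#### 5.3.1. Utility regret

Fix an epoch and condition on everything before it. Let $\mathcal G_t$ be generated by the coins, the variables $\xi_s$, the arrivals and the noise variables of slots $s\le t$. Let $X_t$ be the size vector before throttling. It equals $\bar x_t+\xi_tw_t$ in a probing slot and $y_t$ otherwise.

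**Lemma 5.** *The learner's state after step $t$ is $\mathcal G_t$-measurable. Moreover,*
$$\mathbb E[\hat g_t\mid\mathcal G_{t-1}]=g_t,\qquad\mathbb E[\hat J_t\mid\mathcal G_{t-1}]=J_t,\qquad\mathbb E[X_t\mid\mathcal G_{t-1}]=z_{t-\beta^2}.$$

**Proof.** Only probing slots supply data to the learner. Their sizes are determined by $\xi_t$ and the state at time $t-D$, and they are not throttled. The first claim follows by induction. In particular, *the learner's trajectory does not depend on $V$*.

Each of the three probes has probability $1/6$. Given the probe and $\mathcal G_{t-1}$, the mean of $Y_{k,t}$ is $F_{k,t}(\bar x_{k,t}+\xi_tw_{k,t})$. This gives the first two identities.

Since $V$ is independent of $\mathcal G_{t-1}$, the term with index $n\ge\beta^2$ appears in (6) with conditional probability exactly $p_n$. The sum telescopes, and
$$\mathbb E[y_t\mid\mathcal G_{t-1}]=2z_{t-\beta^2}-z_{t-D}.$$
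The probes have mean $z_{t-D}$. Averaging over the coin gives the last identity. $\square$

Thus the lag may be as large as $D$, but the mean decision is only $\beta^2$ slots out of date. The next proposition is the learner's guarantee. It includes the curvature terms of Lemma 3.

**Proposition 2.** *Let $u=(1-\frac1T)u'+\frac1Tz_0$, where $u'\in\hat\Lambda$ is fixed at the start of the epoch. Then*
$$\mathbb E\sum_{t=1}^{N-D}\Big[\langle g_t,u-z_{t-1}\rangle+\sum_kJ_{k,t}\Big(3-\frac{|u_k-\bar x_{k,t}|}{w_{k,t}}\Big)\Big]=O\Big(\frac{K\ln T+\rho^2T}\eta\Big).$$

The proof is in Appendix A.2. Retiring a cell far from $u_k$ raises the mirror-descent potential, but the curvature collected in that cell pays for the increase. Only $O(\ln T)$ cells near $u_k$ matter, and each costs $O(1/\eta)$.

**Corollary 1.** *For $u$ as above,*
$$\mathbb E\sum_{t=1}^{N-D}\sum_k\big[F_{k,t}(u_k)-F_{k,t}(X_{k,t})\big]=O\Big(\frac{K\ln T}\eta+\beta^2\sqrt K\rho T\Big).$$

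**Proof.** By Lemma 4(b), Lemma 3 applies with $x=\bar x_{k,t}$ and $y=X_{k,t}$. By Lemma 5,
$$\mathbb E\langle g_t,u-X_t\rangle=\mathbb E\langle g_t,u-z_{t-1}\rangle+\mathbb E\langle g_t,z_{t-1}-z_{t-\beta^2}\rangle.$$
The local norms dominate the Euclidean norm, because $\psi_{k,s}''\ge1$. By Lemma 4(a), the last term is therefore at most $C\sqrt K\beta^2\rho$. Now apply Proposition 2 and use $\rho^2/\eta=24G\sqrt K\rho$. $\square$

#### 5.3.2. Queueing regret

**Lemma 6.** *With probability at least $1-1/T$, DE coincides with the ideal policy in all epochs, and every job completes within $D$ slots and within its own epoch.*

**Proof.** Consider the ideal policy in an epoch with accurate estimates, and condition on $V$ and the past. Since $\xi_t$ is symmetric, a probing slot sends mean work at most $\mu_m$ toward server $m$. Any other slot sends mean work at most $(1-\theta_t)\mu_m$. Hence $\mathbb E[A_m(t)]\le(1-\theta_t/2)\mu_m$.

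Condition also on the coin, on $\xi_t$ and on the arrivals. Then $A_m(t)$ is a sum of independent variables in $[0,1]$. Since $a_k(t)\le C^2\lambda_k$ and $w_{k,t}\le\bar x_{k,t}$, its mean is at most $2C^2\mu_m\le2C^3$. Therefore $\mathbb E[e^{A_m(t)}]\le e^{2(e-1)C^3}$, and Lemma 1 applies.

There are at most $T$ epochs. With probability at least $1-2T^{-2}\ge1-1/T$, every epoch with active slots has accurate estimates and satisfies (2). On this event, apply Proposition 1 to the epochs in order. The condition in line 1 of Algorithm 2 is never met. Since $d(t)\le D$ and the last $D$ slots dispatch no work, every job completes within $D$ slots and each epoch ends with an empty network. $\square$

**Theorem 1.** *For every network of depth $\ell$ and every choice of the utility functions $f_{k,t,i}$,*
$$R(\pi^{DE},T)\le c\,K^{5/4}\sqrt T\,\ln^5(KMT),$$
*where $c$ depends only on $C$ and $\ell$.*

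**Proof.** The regret never exceeds $CKT$, which settles the case $T<\sqrt K$. Assume $T\ge\sqrt K$, so that
$$K^{-1/4}\sqrt T\le H\le4\beta K^{-1/4}\sqrt T.$$
By Lemma 6, $\mathbb E[U(\pi^{DE},T)]$ is at least the expected utility of all jobs dispatched by the ideal policy, minus $CK$. Epochs with inaccurate estimates contribute at most another $CK$ in expectation.

Let $x^*$ attain the maximum in (1). In epoch $i$ with accurate estimates, take $u'=(1-4Ce_i)^+x^*$, which lies in $\hat\Lambda$ by (5). The expected loss of the ideal policy relative to $x^*$ has four parts.

1. The inactive slots cost at most $CKD$.
2. Replacing $x^*$ by $u$ costs at most $CK2^i(4Ce_i+1/T)=O(K\sigma\sqrt T)$.
3. Throttling costs at most $CK\sum_t\mathbb E[\theta_t]=O(\beta KT\ln H/H)$, by Lemma 2.
4. The remaining loss is bounded in Corollary 1.

We have $1/\eta=O(\sqrt K\beta H\ln D)$ and $\beta^2\rho\le\beta/H$. The four parts therefore sum to
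$$O\Big(\beta\ln^2(KMT)\Big(K^{3/2}H+\frac{KT}H\Big)\Big)=O\big(K^{5/4}\sqrt T\ln^4(KMT)\big).$$
There are at most $1+\log_2T$ epochs. $\square$

#### 5.3.3. Remarks

- **Expectation.** As in [1], regret is defined through the expected utility. Theorem 1 averages over the shift $V$, and we do not claim that the realized utility is concentrated.
- **Choice of barrier.** The barrier in (S4) may be expensive to evaluate. Any $\nu$-barrier for $\hat\Lambda$ can replace it. The same proof then gives $K^{1/4}(K+\nu)$ in place of $K^{5/4}$.

## 6. Lower bounds and reactive utilities

Both lower bounds use the following *basic system*. It has one server and two classes, with $a_1(t)=a_2(t)=1$ and no observation noise. The service $c(t)$ is uniform on $\{1/2,3/2\}$. Thus $\Lambda=\{x\ge0:x_1+x_2\le1\}$. The utilities are linear:
$$f_{1,t}(x)=\frac{P_t+s_t}3\,x,\qquad f_{2,t}(x)=\frac{P_t-s_t}3\,x,\qquad P_t\in[1,2],\ s_t\in\{-1,0,1\}.\tag{7}$$
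The best fixed vector earns $\frac13\big(\sum_tP_t+|\sum_ts_t|\big)$.

**Proposition 3.** *For $K\ge2$ there is a bipartite network on which every admissible policy has regret $\Omega(K\sqrt T)$ for some utility functions fixed in advance.*

**Proof.** Take $\lfloor K/2\rfloor$ disjoint copies of the basic system. If a class is left over, give it its own server and zero utility. Let $P_t=1$, and let the $s_t$ be independent uniform signs. Under FCFS, neither the sizes in slot $t$ nor the completion of those jobs depends on $s_t$. The policy therefore earns at most $T/3$ per copy in expectation. The benchmark exceeds this by $\frac13\mathbb E|\sum_ts_t|\ge\frac13\sqrt{T/2}$. Some realization of the signs gives at least the average regret. $\square$

Call the utilities *reactive* if the functions of slot $t$ may be chosen, possibly at random, from the history of slots $1,\dots,t-1$. The benchmark is then random, and we define
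$$R^{\rm re}(\pi,T)=\mathbb E\Big[\max_{x\in\Lambda}\sum_{t,k}\sum_{i\le a_k(t)}f_{k,t,i}(x_k)\Big]-\mathbb E[U(\pi,T)].$$
Reactive utilities can depend on $V$ through the queue lengths, so Lemma 5 no longer applies. The next theorem shows that no other policy recovers the rate $\sqrt T$.

**Theorem 2.** *(a) In the basic system there is a reactive choice of linear utilities under which every admissible policy has $R^{\rm re}(\pi,T)=\Omega(T^{2/3})$.*

*(b) For every fixed network there is an admissible policy with $R^{\rm re}(\pi,T)=\tilde O(T^{2/3})$ under all reactive utilities.*

The proof is in Appendix A.3. In part (a), the common slope $P_t$ rises with the backlog, which makes it costly to keep the queue short. Whenever the queue is long, the utilities favor a random class for a period that ends before any feedback can reveal which.

The feedback delay is the cause of part (a). If values were observed at dispatch, positive sizes would reveal both slopes. Exponential weights over the two classes would then have regret $O(\sqrt T)$ on every sequence. That policy dispatches one unit of work per slot, so its expected final backlog is also $O(\sqrt T)$.

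## 7. Related works

### 7.1. Scheduling with unknown utilities

The closest works are [1,2], both for fixed utility functions. We take the model and the static benchmark from [1]. The network model of [2] also covers wireless scheduling, which we do not treat. Dai and Huang [10] allow time-varying utilities and link conditions in multi-hop networks, but their utility values are observed right after each decision. To our knowledge, no earlier policy attains $\tilde O(\sqrt T)$ regret with arbitrary utilities and FCFS feedback, even on one server.

### 7.2. Online learning with delayed feedback

For a fixed delay $D$ and arbitrary rewards, the rate $\sqrt{TD}$ and the method of interleaved copies are due to Weinberger and Ordentlich [3]. Extensions to variable delays and convex losses include [11,12]. In these works the delays are given. Here the policy creates them and pays in throughput to shorten them.

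Correcting for the probability that feedback is available is an established idea. It is used for stochastic bandits in [14], and with Pareto-distributed proxy delays by Ryabchenko, Attias and Roy [13]. Formula (6) is a randomly truncated telescoping sum, in the sense of Rhee and Glynn [15], applied to the trajectory of a learner.

### 7.3. Bandit convex optimization

Without delay, regret $\tilde O(\sqrt T)$ for adversarial convex losses is known in one dimension [16] and in general [8,9,18]. Combining those algorithms with [3] gives Theorem 2(b). Theorem 1 needs a learner that moves slowly and also tolerates perturbations within its exploration width.

Our learner takes barrier-based exploration from Abernethy, Hazan and Rakhlin [17]. Three-point curvature tests appear in [4], learned curvature drives the Newton methods of [9,18], and retiring cells resembles the zooming method of [19].

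### 7.4. Queue management

The tradeoff between utility and backlog is central to stochastic network optimization [20]. The proof of Proposition 1 follows the busy-period reasoning of network calculus [21]. The BBR protocol [22] drains queues periodically in order to measure propagation delay. DE drains them at random times and on all scales, so that every age of feedback is available with a known probability.

## 8. Conclusion

Elastic jobs with arbitrary concave utilities can be scheduled with regret $\tilde O(\sqrt T)$, even though every observation waits in FCFS queues that the scheduler itself fills. Once the utilities may react to those queues, the optimal exponent becomes $2/3$.

Three questions remain. A factor $K^{1/4}$ separates Theorem 1 from Proposition 3. We do not know whether the rate $\sqrt T$ can be achieved with high probability. Finally, our delay bound grows exponentially with the depth and does not cover networks with cycles.

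## Appendix A. Proof of theorems and propositions

### A.1. Proof of Proposition 1

Let $\kappa_j=5\sigma(6^j-1)$, so that $\kappa_j\le\beta$ for $j\le\ell$. We prove the following statement by induction on $j$.

> For all $t\le N+1$, a job dispatched in a slot $s\le t-\kappa_jh(t)$ finishes before slot $t$ at every server of level at most $j$ on its route.

Such a job has reached its next server, if it has one, by slot $t$. The case $j=0$ is vacuous, and the case $j=\ell$ implies the proposition.

For the inductive step, put $\kappa=\kappa_{j-1}$ and $\tau=\kappa+3\sigma+2$. Since $\sigma\ge1$,
$$4\tau+1+2\kappa=6\kappa+12\sigma+9\le\kappa_j\le\beta.$$
Write $h=h(t)$. Suppose a job dispatched in slot $s\le t-\kappa_jh$ has a level-$j$ server $m$ on its route and has not finished there before slot $t$.

Let $t_1=t-\lceil4\tau h\rceil$. We have $\lceil4\tau h\rceil\le(4\tau+1)h\le h^2$, so $h(t_1)\le2h$ and $s\le t_1-\kappa h(t_1)$. By induction, the job reaches $m$ by slot $t_1$.

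Let $t_0\in[1,t_1]$ be the last slot such that $m$ is empty at the end of slot $t_0-1$. The server uses all its offered service in slots $t_0,\dots,t-1$. By FCFS, it spends that service only on jobs that reached it in slots $t_0,\dots,t_1$. By induction, these jobs were dispatched after time $t_0-1-\kappa h(t_0-1)$ and no later than $t_1$.

Put $n=t_1-t_0+1$ and $v=\sqrt{h^2+t-t_0+1}$. The profile is at most $v$ on $[t_0-1,t]$. The window of dispatch times therefore has at most $n+\kappa v+1\le2v^2$ slots, and the throttle is at least $\beta/v$ in $n$ of them. Also $t-t_0\ge n-1+4\tau h$. Comparing service with dispatched work in (2) gives
$$n-1+4\tau h-\sigma v\le n+\kappa v+1-\frac{n\beta}{2v}+\sqrt2\,\sigma v.$$
Hence $4\tau h+n\beta/(2v)\le\tau v$.

On the other hand, $v^2=h^2+n+\lceil4\tau h\rceil\le2h^2+n$ and $v\ge h$. Thus $\tau v\le2\tau h+\tau n/v$. Since $\beta\ge2\tau$, this is a contradiction. $\square$

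### A.2. Proof of Proposition 2

**The potential.** Let $B_t(u,z)=\Psi_t(u)-\Psi_t(z)-\langle\nabla\Psi_t(z),u-z\rangle$. Line 2 of Algorithm 1 gives the identity
$$\eta\langle\hat g_t,u-z_t\rangle=B_{t-1}(u,z_{t-1})-B_{t-1}(u,z_t)-B_{t-1}(z_t,z_{t-1}).$$
With Lemma 4(a), it follows that
$$\eta\langle\hat g_t,u-z_{t-1}\rangle\le B_{t-1}(u,z_{t-1})-B_{t-1}(u,z_t)+\rho^2/2.\tag{8}$$
Since $\Psi_0$ is a $3K$-barrier minimized at $z_0$, (S3) gives $B_0(u,z_0)\le3K\ln T$.

For a class $k$ and a cell $I=(b,w)$, put
$$\Delta_{k,I}=\frac{|u_k-b|}w,\qquad S_{k,I}=\sum_{t\le N-D:\ I_{k,t}=I}J_{k,t}.$$
Suppose class $k$ retires $I$ at step $t$. This contributes the Bregman divergence of $\phi_I$ to $B_t(u,z_t)-B_{t-1}(u,z_t)$. That divergence is at most $|u_k-z_{k,t}|\int\phi_I''$. Lemma 4(b) gives $|z_{k,t}-b|\le3w/2$, so the contribution is at most $2\pi(\Delta_{k,I}+3/2)$.

Whenever $I_{k,t}=I$, we also have $3-|u_k-\bar x_{k,t}|/w\le7/2-\Delta_{k,I}$. Sum (8) over $t$ and take expectations using Lemma 5. The left side of the proposition is then at most
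$$\frac{3K\ln T+\rho^2T/2}\eta+\mathbb E\sum_{k,I}\Xi_{k,I},$$
where
$$\Xi_{k,I}=S_{k,I}\Big(\frac72-\Delta_{k,I}\Big)+\frac{2\pi}\eta\Big(\Delta_{k,I}+\frac32\Big)\mathbb 1\{k\text{ retires }I\}.$$

**Accuracy of the counters.** Let $\mathcal E$ be the event that every counter of a cell with $w\ge1/T$ is, at all times, within $1/\eta$ of the corresponding partial sum of the $J_{k,t}$. There are at most $4KT$ such counters. By Lemma 5, their errors are martingales, with increments bounded by $7G$. Our parameters give $1/\eta\ge384G\sigma\sqrt T$. Azuma's inequality and a union bound yield $\mathbb P(\mathcal E^c)\le8KT^2e^{-\sigma^2}$.

At most $KT$ cells are retired, each with $\Delta_{k,I}\le T$. Hence $\sum\Xi_{k,I}$ is always at most $O(KT^2/\eta)$. For large $c_0$, the event $\mathcal E^c$ contributes at most $O(1/\eta)$ to its expectation.

**The cells.** On $\mathcal E$ there are three cases.

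1. *Cells with $w<1/T$.* These are never retired, and $J_{k,t}\le C/T$ in them. Together they contribute at most $7CK/2$.
2. *Cells with $w\ge1/T$ and $\Delta_{k,I}\ge9$.* Here $7/2-\Delta_{k,I}\le-\frac12(\Delta_{k,I}+3/2)$. If the cell is retired, then $S_{k,I}\ge13/\eta>4\pi/\eta$. So $\Xi_{k,I}\le0$, whether or not it is retired.
3. *Cells with $w\ge1/T$ and $\Delta_{k,I}<9$.* There are at most $18\log_2T$ of these per class. Before retirement, the partial sum of the $J_{k,t}$ is at most $15/\eta$. From the retiring step on, the cell is used at most $D$ times. Thus $S_{k,I}\le15/\eta+CD\le16/\eta$, and $\Xi_{k,I}\le(56+21\pi)/\eta$.

The total is at most $O(K\ln T/\eta)$. $\square$

### A.3. Proof of Theorem 2

**Part (a).** Let $L=\lceil T^{1/3}\rceil$, and let $Q(t)$ be the workload at the start of slot $t$, before dispatching. Define $P(q)=1+\min\{q/(4L),1\}$ for $q\ge0$, and $P(q)=0$ for $q<0$. In (7), take $P_t=P(Q(t))$.

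If $Q(t)\ge2L$ and slot $t$ is not part of an earlier burst, slots $t,\dots,t+L-1$ form a new *burst*. During the $i$-th burst, $s_t=\zeta_i$, where the $\zeta_i$ are independent uniform signs. Outside bursts, $s_t=0$.

*The policy gains nothing from the signs.* During a burst the server does at most $3L/2<2L$ work. No job of positive size from that burst completes before the burst ends, and jobs of size zero report zero. The sizes chosen in burst $i$ are therefore functions of the service sequence, the policy's randomness and $\zeta_1,\dots,\zeta_{i-1}$. By FCFS, so is the set of these jobs that complete by time $T$. Hence the terms involving $s_t$ contribute zero to the expected utility.

Let $A(t)\le2$ be the work dispatched in slot $t$. Let $Y$ be the sum, over unfinished jobs, of the job's size times the value of $P_t$ at its dispatch. We have shown that
$$3\,\mathbb E[U(\pi,T)]=\mathbb E\Big[\sum_tP_tA(t)-Y\Big].\tag{9}$$

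*Short queues are costly.* Let $W(q)=\int_0^qP$, which is convex and vanishes for $q\le0$. Let $Z_t=A(t)-c(t)\in[-\frac32,\frac32]$. Then $W(Q(t+1))=W(Q(t)+Z_t)$. On $[-\frac32,4L]$ we have $P(q)\le1+q/(4L)$, with equality for $q\ge0$. Consequently
$$W(Q(t+1))\ge W(Q(t))+P_tZ_t+\frac{Z_t^2}{8L}\,\mathbb 1\{Q(t)<2L\}.$$
The service $c(t)$ has mean $1$ and variance $1/4$, and is independent of $(Q(t),A(t))$. Let $N_0$ count the slots with $Q(t)<2L$. Summing over $t$ gives
$$\mathbb E\sum_tP_tA(t)\le\mathbb E\sum_tP_t+\mathbb E[W(Q(T+1))]-\frac{\mathbb E[N_0]}{32L}.\tag{10}$$

Consider the last slot $t\le T$ with $Q(t)<4L$. At most $4L+2$ units of the final backlog were dispatched in or before that slot. The rest was dispatched with $P_t=2$. Therefore
$$Y\ge2\big(Q(T+1)-4L-2\big)\ge W(Q(T+1))-8L-4.$$
Combining this with (9) and (10),
$$3R^{\rm re}(\pi,T)\ge\mathbb E\Big|\sum_ts_t\Big|+\frac{\mathbb E[N_0]}{32L}-8L-4.\tag{11}$$

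*One of the two terms is large.* Let $\Gamma$ be the number of bursts that start by time $T$. Put $\Sigma_j=\zeta_1+\dots+\zeta_j$ and $n=\lceil T/(2L)\rceil$. Every slot outside the bursts is counted in $N_0$, so $N_0\ge T-L\Gamma$. Also $|\sum_ts_t|\ge L|\Sigma_\Gamma|-L$.

If $\mathbb P\{\Gamma<n\}\ge1/8$, then $\mathbb E[N_0]\ge T/16$.

Otherwise, note that $\Gamma$ is a bounded stopping time for the signs, once we condition on the services and the policy's randomness. Optional stopping, Khintchine's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E|\Sigma_\Gamma|\ge\mathbb E|\Sigma_{\Gamma\wedge n}|\ge\mathbb E|\Sigma_n|-\mathbb E\big[|\Sigma_n|\mathbb 1\{\Gamma<n\}\big]\ge\sqrt{n/2}-\sqrt{n/8}=\sqrt{n/8}.$$

In both cases, (11) yields
$$3R^{\rm re}(\pi,T)\ge\min\Big\{\frac T{512L},\frac{\sqrt{LT}}4\Big\}-9L-4=\Omega(T^{2/3}).$$

**Part (b).** We use the following known result [8,9]. Consider $n$ rounds of convex losses with values in $[0,1]$ on a convex body in $\mathbb R^K$, where each loss may depend on the past. There is an algorithm that observes only the loss of the point it plays and whose expected regret against the best point in hindsight is $\tilde O(\mathrm{poly}(K)\sqrt n)$.

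Use the epochs, inactive slots and estimates of Section 5, now with the constant profile $h\equiv H=\beta+\lceil T^{1/3}\rceil$ and $D=\beta H$. In each epoch, run $D$ copies of this algorithm on $(1-\frac\beta{2H})\hat\Lambda$. Copy $j$ chooses the sizes in the active slots congruent to $j$ modulo $D$. Routes are drawn from a certificate of the corresponding point of $\hat\Lambda$.

The loss in slot $t$ is an affine rescaling to $[0,1]$ of the convex function
$$x\mapsto-\sum_k\sum_{i\le a_k(t)}\big(f_{k,t,i}(x_k)+\epsilon_{k,t,i}\big).$$
The noise adds a constant to this function and does not affect regret.

The hypotheses of Lemma 1 hold as in the proof of Lemma 6. So, with probability at least $1-1/T$, each copy receives its observation before its next turn and all jobs complete. If an observation is late, the policy gives size $0$ to all further jobs.

In one epoch, the copies have total regret $D\cdot\tilde O(\sqrt{T/D})$. The scaling of $\hat\Lambda$, the inactive slots and the estimation error cost $O(T\beta/H+D+\sigma\sqrt T)$. Summing over the epochs gives $\tilde O(T^{2/3})$. $\square$

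## Appendix B. Proof of lemmas

### B.1. Proof of Lemma 1

For $A\ge0$ and $0\le s\le1/2$, we have $e^{sA}\le1+sA+\frac12s^2A^2e^{A/2}\le1+sA+2s^2e^A$. Conditionally on $h$ and the past, it follows that
$$\mathbb E\,e^{s(A_m(t)-\mathbb EA_m(t))}\le e^{c_1s^2},\qquad c_1=2e^{4C^3}.$$
Iterate this bound over $\mathcal T$, and apply Markov's inequality with $s=1/(2\sqrt{|\mathcal T|})$. Since $\mu_m\ge1/C$, the first inequality in (2) fails with probability at most $\exp(c_1/4-\sigma/(2C))$. By Hoeffding's inequality, the second fails with probability at most $\exp(-2\sigma^2/C^4)$. A union bound over at most $MT^2$ pairs $(m,\mathcal T)$ completes the proof when $c_0$ is large enough. $\square$

### B.2. Proof of Lemma 4

The definition of the widths gives
$$\nabla^2\Psi_{t-D}(\bar x_t)\succeq\operatorname{diag}\big(1/(4w_{k,t}^2)\big).\tag{12}$$
We prove part (a) by induction on $t$, together with the following claim:
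$$\|z_t-z_s\|_s\le\tfrac12\quad\text{and}\quad\|\cdot\|_s\le2\|\cdot\|_t\qquad\text{for }t-D\le s\le t.\tag{13}$$
The claim is trivial for $t\le0$.

By (13) at time $t-1$, by (12), and because $|w_{k,t}\hat g_{k,t}|\le3G$,
$$\eta\|\hat g_t\|_{t-1}^*\le2\eta\|\hat g_t\|_{t-D}^*\le12G\eta\sqrt K=\rho/2.$$
Fact (S2) now gives the rest of (a). For $t-D\le s\le t$, it follows that
$$\|z_t-z_s\|_s\le\sum_{j=s+1}^t2\|z_j-z_{j-1}\|_{j-1}\le2\rho D\le\tfrac12.$$
Apply (S1) to $\Psi_s$, and use $\nabla^2\Psi_t\succeq\nabla^2\Psi_s$. This proves (13) at time $t$.

For part (b), combine (6), Lemma 2, (13) and part (a):
$$\|y_t-\bar x_t\|_{t-D}\le2\sum_{n=d(t)}^{D-1}\frac{2D}n\cdot2\rho\le8\rho D(1+\ln D)=\tfrac12.$$
By (S1), $y_t\in\hat\Lambda$. By (12), any vector $v$ with $\|v\|_{t-D}\le1/2$ satisfies $|v_k|\le w_{k,t}$. Apply this to $y_t-\bar x_t$ and to $z_t-\bar x_t$. $\square$

## References

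[1] X. Fu, E. Modiano, Elastic job scheduling with unknown utility functions, Perform. Eval. 152 (2021) 102229.

[2] X. Fu, E. Modiano, Learning-NUM: Network utility maximization with unknown utility functions and queueing delay, in: ACM MobiHoc, 2021, arXiv:2012.09222.

[3] M.J. Weinberger, E. Ordentlich, On delayed prediction of individual sequences, IEEE Trans. Inf. Theory 48 (7) (2002) 1959–1976.

[4] A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, A. Rakhlin, Stochastic convex optimization with bandit feedback, SIAM J. Optim. 23 (1) (2013) 213–240.

[5] Y. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.

[6] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[7] Y.T. Lee, M.-C. Yue, Universal barrier is $n$-self-concordant, Math. Oper. Res. 46 (3) (2021).

[8] S. Bubeck, R. Eldan, Y.T. Lee, Kernel-based methods for bandit convex optimization, in: ACM STOC, 2017, arXiv:1607.03084.

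[9] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff, Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret, 2026, arXiv:2611.33531.

[10] Y. Dai, L. Huang, Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks, 2024, arXiv:2408.16215.

[11] P. Joulani, A. György, C. Szepesvári, Online learning under delayed feedback, in: ICML, 2013.

[12] A. Ryabchenko, I. Attias, D.M. Roy, A reduction from delayed to immediate feedback for online convex optimization with improved guarantees, 2026, arXiv:2602.02634.

[13] A. Ryabchenko, I. Attias, D.M. Roy, Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs, 2025, arXiv:2503.19856.

[14] C. Vernade, O. Cappé, V. Perchet, Stochastic bandit models for delayed conversions, in: UAI, 2017.

[15] C.-H. Rhee, P.W. Glynn, Unbiased estimation with square root convergence for SDE models, Oper. Res. 63 (5) (2015) 1026–1043.

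[16] S. Bubeck, O. Dekel, T. Koren, Y. Peres, Bandit convex optimization: $\sqrt T$ regret in one dimension, in: COLT, 2015.

[17] J. Abernethy, E. Hazan, A. Rakhlin, Competing in the dark: An efficient algorithm for bandit linear optimization, in: COLT, 2008.

[18] H. Fokkema, D. van der Hoeven, T. Lattimore, J.J. Mayo, Online Newton method for bandit convex optimisation, in: COLT, 2024.

[19] R. Kleinberg, A. Slivkins, E. Upfal, Multi-armed bandits in metric spaces, in: ACM STOC, 2008.

[20] M.J. Neely, Stochastic Network Optimization with Application to Communication and Queueing Systems, Morgan & Claypool, 2010.

[21] R.L. Cruz, A calculus for network delay, part II: Network analysis, IEEE Trans. Inf. Theory 37 (1) (1991) 132–141.

[22] N. Cardwell, Y. Cheng, C.S. Gunn, S. Hassas Yeganeh, V. Jacobson, BBR: Congestion-based congestion control, ACM Queue 14 (5) (2016).
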